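# Arbitrary Dynamics And Persistence In The Many Predators–One Prey Model With Holling Type II Responses

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study predators with Holling type II responses and constant death rates that compete only through one logistic prey. Start from one predator that oscillates with the prey, and let $V$ be any smooth vector field on a closed manifold $M$. We prove that finitely many predators, with parameters arbitrarily close to those of the first, can be added so that the system has an attracting invariant manifold $M\times\mathbb T^2$ on which all species persist. On it the motion along $M$ reproduces the flow of $V$, after a rescaling of time, to any prescribed $C^r$ accuracy. This holds for an open set of parameters. The attraction is local, and the number of predators depends on $V$ and on the accuracy.

**AMS (MOS) Subject Classification Codes:** 92D25, 34C45, 37D10.

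**Key Words:** Predator–prey system, persistence, limit cycle, competitive exclusion, realization of vector fields.

## 1. Introduction

When several predators depend on the same prey, one wants to know whether they can all survive, and what the community can do if they survive. We call a positive solution *persistent* if every component has a positive lower limit as $t\to\infty$. With constant death rates, two predators generically have no common equilibrium on one prey, so their persistence must come from oscillation.

Elmabruk [5] considered two predators with proportional functional responses and density-dependent death rates. That paper uses a decreasing prey isocline to exclude cycles in the coordinate planes, and then applies the persistence criterion of Freedman and Waltman [8]. Here we study the case in which such a cycle is present, the responses are only *nearly* proportional, and there is no density dependence.

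McGehee and Armstrong [15] showed that two consumers can coexist on one cycling resource. An extension by Zicarelli to any number of consumers, with specially constructed responses, is described in [2]. The standard model, with logistic prey and Holling type II responses, is that of Hsu, Hubbell and Waltman [10]. Periodic coexistence of two predators in it was proved by bifurcation and singular perturbation methods [3, 18, 14], and chaotic behaviour is reported in [1, 19]. For the related chemostat, a periodic counterexample to competitive exclusion with non-Monod responses was given recently in [20].

Smale [17] proved that competitive systems can have arbitrary dynamics, but he was free to choose the growth functions. Kozlov and Vakulenko [12] obtained results of this kind for Lotka–Volterra systems with several resources, where matrices of interaction coefficients can be chosen. The model of [10] has neither freedom. Each predator is described by three numbers, and its per capita growth depends only on the prey density.

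We prove that this model nevertheless approximates every smooth flow on a closed manifold, up to two additional rotating phases and a rescaling of time (Theorem 12). It does so on a locally attracting manifold of persistent solutions, for an open set of parameters, with sufficiently many nearly identical predators.

The strategy of realizing jets on a centre manifold and then rescaling is borrowed from the theory of parabolic equations; see Poláčik [16]. Stabilization by widely separated rates goes back to Fisher and Fuller [7]. The ingredients specific to this model are an independence property of the predator–prey cycle (Lemma 4) and its use to produce an arbitrary interaction matrix from one prey (Lemmas 9 and 10).

Section 2 introduces the model and its averaged equations. Section 3 proves the independence property. Section 4 constructs a periodic orbit with a fully controllable centre. Section 5 contains the main theorem and an example.

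## 2. The Model And The Resident Cycle

In scaled variables, the prey $x$ and the predators $y_0,\dots,y_n$ satisfy

$$
\dot x=x(1-x)-\sum_{j=0}^n\frac{x\,y_j}{a_j+x},\qquad
\dot y_j=\mu_j\,y_j\,\frac{x-\lambda_j}{a_j+x},
\tag{2.1}
$$

with $a_j,\mu_j,\lambda_j>0$. Equivalently, $\dot y_j=y_j[-d_j+c_jx/(a_j+x)]$, with death rate $d_j=\mu_j\lambda_j/a_j$ and conversion rate $c_j=\mu_j+d_j$.

We call $y=y_0$ the *resident*, and write $X_0$ for the vector field of (2.1) in the $(x,y)$ plane. Our hypotheses concern only the resident.

**(H1)** $2\lambda_0<1-a_0$.

**(H2)** $X_0$ has a positive, hyperbolic, attracting periodic orbit $\Gamma$.

It is known that (H1) implies (H2) [4, 13].

Let $T$ be the period of $\Gamma$, and let $\langle\cdot\rangle$ denote the time average over $\Gamma$. The equilibrium divides the line $x=\lambda_0$ into two transversals, and $\Gamma$ meets each of them once. Let $(\lambda_0,y_*)$ be the lower crossing and $Q$ the return map there. Then $Q(y_*)=y_*$ and $0<Q'(y_*)<1$.

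For $a$ near $a_0$, define $\lambda(a)$ and $g_a$ by

$$
g_a(x)=\frac{x-\lambda(a)}{a+x},\qquad \langle g_a\rangle=0 .
$$

The function $\lambda(a)$ is analytic, and $\lambda(a_0)=\lambda_0$.

**Lemma 1.** *Near $\Gamma$, and for $a$ near $a_0$, there is a function $\Theta_a(x,y)$, analytic in $(a,x,y)$, such that $X_0\Theta_a=-g_a$ and $\Theta_{a_0}=-\mu_0^{-1}\log(y/y_*)$.*

*Proof.* Let $G_a(y)$ be the integral of $g_a$ along the orbit from $(\lambda_0,y)$ to $(\lambda_0,Q(y))$. Since $G_a(y_*)=0$, the series

$$\Theta_a(\lambda_0,y)=\sum_{j\ge0}G_a(Q^j(y))$$

converges geometrically in a complex neighbourhood of $(a_0,y_*)$. Extend it along orbits by $X_0\Theta_a=-g_a$. The extension is single valued because $\Theta_a(\lambda_0,y)-\Theta_a(\lambda_0,Q(y))=G_a(y)$. For $a=a_0$ we have $G_a(y)=\mu_0^{-1}\log(Q(y)/y)$, and the series telescopes. □

Define the analytic kernel

$$
K(a;b,\mu)=-\Big\langle\, x\,\partial_x\Theta_a\;\frac{e^{-\mu\Theta_b}}{b+x}\Big\rangle .
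\tag{2.2}
$$

It measures the effect of a rare predator $(b,\mu)$ on a predator with half-saturation constant $a$. Note that $K(a_0;b,\mu)=0$.

Given pairs $(a_j,\mu_j)$, $1\le j\le n$, and a parameter $z\in(0,\infty)^n$, the *averaged system* is

$$
\dot s_i=\sum_{j=1}^nK(a_i;a_j,\mu_j)\,z_j\,(e^{\mu_js_j}-1),\qquad 1\le i\le n .
\tag{2.3}
$$

**Lemma 2.** *For $1\le i\le n$ and small $\varepsilon>0$, put*

$$
\lambda_i=\lambda(a_i)+\varepsilon\,\frac{\sum_jK(a_i;a_j,\mu_j)z_j}{\langle (a_i+x)^{-1}\rangle},\qquad
y_i=\varepsilon z_i\,e^{\mu_i(s_i-\Theta_{a_i})}.
\tag{2.4}
$$

*For $y$ near $y_*$ and $(s,z)$ in a compact set, the return map of (2.1) to $x=\lambda_0$ has the form*

$$
P_{z,\varepsilon}(y,s)=\big(Q(y)+\varepsilon H_1,\; s+\varepsilon T H_2\big).
$$

*Here $H_1,H_2$ are smooth in $(y,s,z,\varepsilon)$ up to $\varepsilon=0$, and $H_2(y_*,s,z,0)$ is the right side of (2.3).*

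*Proof.* In the variables $(x,y,s)$, the equations for $(x,y)$ are a smooth $O(\varepsilon)$ perturbation of $X_0$. By Lemma 1,

$$
\dot s_i=-\frac{\lambda_i-\lambda(a_i)}{a_i+x}-\varepsilon\,x\,\partial_x\Theta_{a_i}\sum_{j=1}^n\frac{z_je^{\mu_j(s_j-\Theta_{a_j})}}{a_j+x}.
$$

The right side is $\varepsilon$ times a smooth function whose average over $\Gamma$, with $s$ fixed, is the right side of (2.3). Integrate over one return. □

## 3. Independence Of The Responses

In Lemmas 3 and 4 we write $a,\lambda$ for $a_0,\lambda_0$, and put $\Phi(x)=(1-x)(a+x)$. The orbits of $X_0$ are those of

$$
X_1=x(\Phi(x)-y)\,\partial_x+\mu_0\,y(x-\lambda)\,\partial_y .
$$

**Lemma 3.** *No arc of $\Gamma$ lies on an algebraic curve.*

*Proof.* We use Darboux's method of cofactors. Suppose that an irreducible polynomial $f$ vanishes on an arc of $\Gamma$. Then $X_1f=cf$ for a polynomial $c=c_0(x)+c_1(x)y$, and neither $x$ nor $y$ divides $f$. On the axes,

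$$
x\Phi(x)f_x(x,0)=c(x,0)f(x,0),\qquad -\mu_0\lambda\, y f_y(0,y)=c(0,y)f(0,y).
$$

The lowest order terms give $c(0,0)=ai=-\mu_0\lambda j$ with integers $i,j\ge0$. Hence $c(0,0)=0$. Comparing degrees in the second identity shows that $c(0,y)$ is constant. Therefore $c(0,y)\equiv0$, and $f(0,y)$ is a nonzero constant.

Let $f_m(x)y^m$ be the term of $f$ of highest degree in $y$. Then $-xf_m'=c_1f_m$. Since $c_1(0)=0$, this forces $f_m(0)\ne0$. As $f(0,y)$ is constant, we get $m=0$. So $x$ is constant on the arc, which is false. □

**Lemma 4.** *The functions*

$$K_l(\mu)=\frac1{l!}\,\partial_\alpha^lK(\alpha;a_0,\mu)\big|_{\alpha=a_0},\qquad l=1,2,\dots,$$

*are linearly independent on every open interval.*

*Proof.* Suppose that a nontrivial finite combination of the $K_l$ vanishes on an interval. It is entire in $\mu$, so it vanishes identically. Let $\varphi$ and $\Theta$ be the same combination of the Taylor coefficients of $g_\alpha$ and $\Theta_\alpha$ at $\alpha=a_0$. Then $X_0\Theta=-\varphi(x)$. The $l$-th coefficient of $g_\alpha$ has a pole of exact order $l+1$ at $x=-a$. So $\varphi$ is a rational function with a pole of order at least two there.

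Put $\psi=x\partial_x\Theta$ and $\chi=y\partial_y\Theta$. The equation for $\Theta$, and the result of applying $y\partial_y$ to it, are

$$
(\Phi-y)\psi+\mu_0(x-\lambda)\chi=-(a+x)\varphi,\qquad X_0\chi=\frac{y\psi}{a+x}.
\tag{3.1}
$$

By (2.2) and Lemma 1, our supposition says that $\oint_\Gamma y^{\mu/\mu_0-1}d\chi=0$ for all $\mu$. Integration by parts gives $\oint_\Gamma\chi\,y^j\,dy=0$ for $j=0,1,\dots$.

The cycle consists of two graphs $x_-(y)<\lambda<x_+(y)$. They are analytic over the same open interval and tend to $\lambda$ at its ends. By the Weierstrass approximation theorem, $\chi$ has the same value $\chi(y)$ on both graphs. The second equation of (3.1) gives $\psi=\mu_0(x-\lambda)\chi'(y)$, and the first becomes

$$
(\Phi(x_\pm)-y)\chi'+\chi=R(x_\pm),\qquad R(x)=-\frac{(a+x)\varphi(x)}{\mu_0(x-\lambda)} .
\tag{3.2}
$$

Differentiate in $y$, using

$$
\frac{dx_\pm}{dy}=\frac{x_\pm(\Phi(x_\pm)-y)}{\mu_0y(x_\pm-\lambda)} .
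\tag{3.3}
$$

The factor $\Phi(x_\pm)-y$ has isolated zeros and can be cancelled. This leaves

$$
S(x_\pm)-\chi'\,W(x_\pm)=\mu_0y\chi'',\qquad S=\frac{xR'}{x-\lambda},\quad W=\frac{x\Phi'}{x-\lambda}.
\tag{3.4}
$$

Write $\Delta f=f(x_+)-f(x_-)$. From (3.2) and (3.4) we get $\Delta R=\chi'\Delta\Phi$ and $\Delta S=\chi'\Delta W$. Hence

$$
\Delta S\,\Delta\Phi-\Delta R\,\Delta W=0 .
\tag{3.5}
$$

As a rational function of two independent variables $x_+,x_-$, the left side of (3.5) is not zero. Indeed, at $-a$ the function $R$ has a pole of some order $e\ge1$, the function $S$ has a pole of order $e+1$, and $W$ is regular. For generic $x_-$, the left side therefore has a pole of order $e+1$ at $x_+=-a$.

Thus $x_+(y)$ is algebraic over the field $\mathbb R(x_-(y))$, and $dx_+/dx_-$ belongs to $\mathbb R(x_-,x_+)$. By (3.3), so does

$$
\frac{\Phi(x_+)-y}{\Phi(x_-)-y}=1+\frac{\Delta\Phi}{\Phi(x_-)-y}.
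$$

If $\Delta\Phi\not\equiv0$, then $y$ is algebraic over $\mathbb R(x_-)$, contrary to Lemma 3. If $\Delta\Phi\equiv0$, then $x_++x_-\equiv1-a$. At an end of the interval this gives $2\lambda=1-a$, contrary to (H1). □

By the *column* $(b,\mu)$ we mean the function $K(\cdot\,;b,\mu)$. A *row* based at $\alpha\ne a_0$ is a functional $f\mapsto f^{(l)}(\alpha)/l!$. A finite set of rows is *admissible* if, with each row, it contains those of lower order at the same point. Once $m$ rows are fixed, columns are regarded as vectors in $\mathbb R^m$.

**Lemma 5.** *Let $I\subset(0,\infty)$ be an open interval, and let $1\le q\le n$. Every sufficiently small open interval $\mathcal A$ around $a_0$ has the following properties.*

*(i) On any admissible set of $m\le n$ rows based in $\mathcal A$, and for any $b\in\mathcal A$, the columns $(b,\mu)$ with $\mu\in I$ span $\mathbb R^m$.*

*(ii) There are distinct $\alpha_1,\dots,\alpha_q\in\mathcal A\setminus\{a_0\}$, numbers $\mu^{(1)},\dots,\mu^{(q)}\in I$, and a vector $v\in\mathbb R^q$ with negative entries, with the following property. On the rows $f(\alpha_1),\dots,f(\alpha_q)$, and for each $b\in\{\alpha_1,\dots,\alpha_q\}$, the columns $(b,\mu^{(l)})$ form a basis in which $v$ has positive coordinates.*

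*Proof.* (i) List the base points, with multiplicity, as $\alpha_1,\dots,\alpha_m$. For functions vanishing at $a_0$, the rows are related by an invertible linear map to the divided differences $f[a_0,\alpha_1,\dots,\alpha_l]$, $1\le l\le m$. As $\mathcal A$ shrinks, these divided differences of the column $(b,\mu)$ tend to $K_l(\mu)$, uniformly in the base points and in $b$. By Lemma 4, finitely many of the vectors $(K_l(\mu))_{l\le m}$, $\mu\in I$, span $\mathbb R^m$.

(ii) Choose the $\mu^{(j)}$ so that the vectors $(K_l(\mu^{(j)}))_{l\le q}$ form a basis. Choose a combination $\hat v$ of them with positive coefficients and $\hat v_1\ne0$. Let $v$ be the vector of values whose divided differences are $\hat v$. The convergence in (i) gives the assertion about bases.

By Newton's interpolation formula, $v_i=(\alpha_i-a_0)(\hat v_1+o(1))$. So all entries of $v$ are negative if the $\alpha_i$ are taken on the appropriate side of $a_0$. □

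We shall use (i) in the following form, which also applies to subsets of an admissible set.

**(C)** Linearly independent vectors can be completed to a basis by columns $(b,\mu)$ with prescribed values of $b$. By analyticity, the tuples of $\mu$'s that do so form an open dense set.

## 4. Regular Centres

Fix integers $k,d\ge1$. Let $\mathcal P$ be the space of real polynomials of degree at most $d$ on $\mathbb C^k=\mathbb R^{2k}$. Square brackets will denote the Taylor polynomial of degree $d$ at the origin. Put

$$
R_\alpha\zeta=e^{i\alpha}\zeta,\qquad \mathcal DU=\frac{d}{d\alpha}\,U\circ R_\alpha\Big|_{\alpha=0},\qquad \Pi U=\frac1{2\pi}\int_0^{2\pi}U\circ R_\alpha\,d\alpha .
$$

Then $\Pi\mathcal D=\mathcal D\Pi=0$, and $\mathcal D$ is invertible on $\ker\Pi$.

**Definition 6.** Let $X_c$ be a smooth family of vector fields on an open subset of $\mathbb R^m$, and let $\omega>0$. For $U\in\mathcal P^m$ put

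$$E(c,U)=[\,\omega\mathcal DU-X_c\circ U\,]\in\mathcal P^m .$$

At a zero of $E$ with $dU(0)$ injective, $U(0)$ is an equilibrium having the eigenvalues $\pm i\omega$, each $k$ times. Such a zero is a *regular centre* of frequency $\omega$ if:

1. the derivative of $E$ with respect to $(c,U)$ is onto;
2. the other $m-2k$ eigenvalues have negative real parts.

For a family of maps $P_c$, a regular centre of angle $\alpha$ is defined in the same way, with $E=[U\circ R_\alpha-P_c\circ U]$ and with the other eigenvalues inside the unit circle.

Surjectivity at a zero is unaffected by invertible linear changes of the variables or of the equations, even if they depend smoothly on $c$. It is also preserved when the family is enlarged.

**Lemma 7.** *(i) Suppose that maps $E_j$ between finite-dimensional spaces converge in $C^1$ to $E$ near a zero at which $dE$ is onto. Then for large $j$ the $E_j$ have zeros converging to that zero, at which $dE_j$ is onto.*

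*(ii) Let $B$ be a block matrix whose successive block pivots (Schur complements) $S_1,\dots,S_h$ are invertible. Let $\Delta=\operatorname{diag}(\delta_1I,\dots,\delta_hI)$, with real $\delta_l\ne0$ and $\delta_{l+1}/\delta_l\to0$. Then the eigenvalues of $\Delta(B+o(1))$ are the numbers $\delta_l(s+o(1))$, where $1\le l\le h$ and $s$ runs through the eigenvalues of $S_l$.*

*Proof.* For (i), restrict to a complement of $\ker dE$ and apply the inverse function theorem.

For (ii), consider $\det(\Delta(B+o(1))-\delta_lsI)$. Divide block row $i$ by $\delta_i$ if $i<l$, and by $\delta_l$ if $i\ge l$. The result tends to a nonzero constant times a power of $s$ times $\det(S_l-sI)$. This gives the $l$-th group of eigenvalues. The groups are disjoint, and together they account for all eigenvalues. □

We construct regular centres first for unrestricted Lotka–Volterra systems, then for (2.3), and finally for the return map. Exponentials of vectors are taken componentwise.

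**Lemma 8.** *For some $p$, the family $\dot u=A(e^u-1)$ on $\mathbb R^p$, with the matrix $A$ as parameter, has a regular centre $(A_0,U_0)$ of frequency $1$, with $A_0$ invertible and $U_0(0)=0$.*

*Proof.* Powers of linear forms span the homogeneous polynomials. Hence there are real linear forms $\ell_1,\dots,\ell_h$ on $\mathbb C^k$ such that the polynomials $[\log(1+\ell_i)]$ span the elements of $\mathcal P$ without constant term.

Let $J$ denote multiplication by $i$. For $\xi\in\mathbb R^{2k}$, $v\in\mathbb R^h$, a $2k\times h$ matrix $G$ and $\sigma>0$, consider

$$
\dot\xi=JY,\qquad \sigma\dot v_i=\ell_i(Y)-(e^{v_i}-1),\qquad Y=\frac{e^{\sigma(\xi+Gv)}-1}{\sigma}.
$$

In the variables $u=(\sigma(\xi+Gv),v)$ this has the form $\dot u=A(e^u-1)$, with $A$ invertible and smooth in $G$.

Take $G$ as the parameter, and multiply the $v$-components of $E$ by $\sigma$. As $\sigma\to0$ the resulting map converges smoothly to

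$$
\Big(\mathcal D\xi-J(\xi+Gv),\ \ \big([\,e^{v_i}-1-\ell_i(\xi+Gv)\,]\big)_{i\le h}\Big).
$$

This vanishes at $G=0$, $\xi=\zeta$, $v_i=[\log(1+\ell_i)]$. Its derivative there is onto. Variations of $G$ give every first component without constant term, and constant variations of $\xi$ give the constants. Variations of $v$ then give every second component without changing the first.

Lemma 7(i) gives nearby zeros for small $\sigma>0$. By Lemma 7(ii), the $h$ remaining eigenvalues are $\sigma^{-1}(-1+o(1))$. Finally, $U_0(0)=0$ because the origin is the only equilibrium. □

To produce the matrix $A$ from the kernel $K$, we use the following data:

- $p$ *slow* predators with traits $(e_i,m_i)$ in place of $(a,\mu)$, $1\le i\le p$;
- $p+1$ finite *guilds* $\mathcal G_0,\dots,\mathcal G_p$, where a member $j\in\mathcal G_i$ has traits $(b_i,\mu_j)$ and a weight $t_j>0$;
- one *leader* in each guild, and an ordering of all remaining guild members, who are called *followers*.

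These data define a square matrix $B=(B_{lm})_{l,m=1}^3$ with the following blocks.

| Block | Indexed by | Row | Column |
|---|---|---|---|
| 1 | guild $\mathcal G_i$ | $f(b_i)$ | $\sum_{j\in\mathcal G_i}t_jK(\cdot\,;b_i,\mu_j)$ |
| 2 | slow predator $i$ | $m_if(e_i)$ | $K(\cdot\,;e_i,m_i)$ |
| 3 | follower $j$, the $l$-th in $\mathcal G_i$ | $f^{(l)}(b_i)/l!$ | $t_jK(\cdot\,;b_i,\mu_j)$ |

**Lemma 9.** *Let $A_0$ be an invertible $p\times p$ matrix and $I\subset(0,\infty)$ an open interval. There are data as above, with the $b_i,e_i$ distinct and arbitrarily near $a_0$, with all $\mu_j,m_i\in I$, and with weights depending smoothly on a matrix $A$ near $A_0$, such that:*

*(a) the eigenvalues of $B_{11}$ are negative;*

*(b) $B_{22}-B_{21}B_{11}^{-1}B_{12}=A$;*

*(c) at $A=A_0$, all leading principal minors of $B$ of order at least $2p+1$ are nonzero.*

*Proof.* Put $q=2p+1$ and $L=(p+1)q+p$. Apply Lemma 5 with $n=2L$, and name the points in part (ii) $b_0,\dots,b_p,e_1,\dots,e_p$. Call the evaluations at these points the *top rows*. Split $v=(v',v'')$ accordingly, with $v'=(v_0,\dots,v_p)$.

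Give each guild $q$ members, with $\mu$'s so close to the $\mu^{(l)}$ that Lemma 5(ii) remains true. Write the slow columns on the top rows as $\binom CD$, where $C$ has rows $C_0,\dots,C_p$. By (C), the $\mu_j$ and $m_i$ can be chosen so that:

1. the square matrix $(v'\ \ C)$ is invertible;
2. the columns of the $L$ predators chosen so far are independent on the rows $f^{(l)}(b_0)/l!$, $1\le l\le L$.

*Proof of (a) and (b).* Let $\tilde C$ be the matrix with rows $C_i-v_iC_0/v_0$, $1\le i\le p$. It is invertible by property 1. Put

$$
\tilde D=D-v''C_0/v_0,\qquad W=\big(\operatorname{diag}(m_i)^{-1}A-\tilde D\big)\tilde C^{-1}.
$$

Let $\mathbf 1\in\mathbb R^{p+1}$ be the vector of ones. We prescribe the guild columns on the top rows to be

$$
\begin{pmatrix}F\\ H\end{pmatrix}=v\mathbf 1^{\mathsf T}+\kappa\begin{pmatrix}0&0\\0&-I_p\\0&W\end{pmatrix}.
\tag{4.1}
$$

For small $\kappa>0$ each column of (4.1) is close to $v$. By Lemma 5(ii), it is produced by unique positive weights, which depend smoothly on $A$.

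Now

$$B_{11}=F=-\operatorname{diag}(|v_0|,\dots,|v_p|)\Big(\mathbf 1\mathbf 1^{\mathsf T}+\kappa\operatorname{diag}(0,|v_1|^{-1},\dots,|v_p|^{-1})\Big).$$

The last factor is symmetric and positive definite, which proves (a).

The solution of $FX=C$ satisfies $\mathbf 1^{\mathsf T}X=C_0/v_0$, and its last $p$ rows form the matrix $-\tilde C/\kappa$. Hence

$$D-HF^{-1}C=\tilde D+W\tilde C=\operatorname{diag}(m_i)^{-1}A,$$

which proves (b).

*Proof of (c).* Add $L$ extra followers to $\mathcal G_0$, and put them first in the ordering. Their rows are those in property 2. To test whether a minor vanishes, we may omit the factors $t_j$ from the columns of block 3. Having done so, give the extra followers weight zero for the moment.

Consider a leading principal submatrix of order at least $q$. Its columns, other than those of the extra followers, are linearly independent:

- If the order is at most $q+L$, they are the first $q$ columns. These are independent on the top rows by (a) and (b).
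- If the order is larger, they are independent combinations of the original $L$ columns, because the leaders have nonzero weights. Property 2 then applies.

By (C), the $\mu$'s of the extra followers can be chosen so that all these minors are nonzero at $A_0$.

Finally, give the extra followers a small positive weight, and adjust the other weights in $\mathcal G_0$ so that (4.1) still holds. Then (a) and (b) are unchanged, and (c) holds by continuity. □

**Lemma 10.** *There are $n$ and pairs $(a_j,\mu_j)$, $1\le j\le n$, arbitrarily near $(a_0,\mu_0)$, such that the family (2.3), with parameter $z$, has a regular centre.*

*Proof.* Take $(A_0,U_0)$ from Lemma 8, and apply Lemma 9 with a small interval $I$ around $\mu_0$. Put $z_j=t_j(A)/\mu_j$ for guild members and $z_j=\rho$ for slow predators, where $\rho>0$ is small. System (2.3) reads

$$\dot s_i=\Psi(a_i),\qquad \Psi(a)=\sum_jK(a;a_j,\mu_j)z_j(e^{\mu_js_j}-1).$$

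*Step 1: separating the guild members.* In a guild based at $b$, number the leader $0$ and the followers $1,2,\dots$. Give member $l$ the half-saturation constant $b+\delta_l$, where $\delta_0=0$ and the $\delta_l$ are distinct. Put $\pi_l(\delta)=\prod_{i<l}(\delta-\delta_i)$, and introduce variables $w,\nu_1,\nu_2,\dots$ by

$$
s_j=\rho\Big(w+\sum_{1\le l\le j}\frac{\pi_l(\delta_j)}{\pi_l(\delta_l)}\,\nu_l\Big).
\tag{4.2}
$$

Newton's interpolation formula gives

$$\rho\dot w=\Psi(b),\qquad \rho\dot\nu_l=\pi_l(\delta_l)\,\Psi[b,b+\delta_1,\dots,b+\delta_l],$$

where the last factor is a divided difference.

For the slow predators put $u_i=m_is_i$. Collect the variables of all guilds, and use the time $\rho t$. The system becomes

$$
\rho\,w'=F_1,\qquad u'=F_2,\qquad \nu'=\Omega F_3 .
\tag{4.3}
$$

Here $\Omega$ is diagonal with entries $\pi_l(\delta_l)/\rho$. The components of $F_1$, $F_2$ and $F_3$ are, respectively, $\Psi(b_i)/\rho$, $m_i\Psi(e_i)/\rho$, and the divided differences of $\Psi/\rho$.

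Let $\rho\to0$, and choose the $\delta$'s one at a time in the order of the followers. Each $\pi_l$ with $l\ge1$ has a simple zero at the origin. So each new entry of $\Omega$ can be given either sign and made as small as we wish. We arrange that:

- all $\delta$'s tend to zero, as do the ratios $\delta_{l+1}/\delta_l$ within each guild;
- $\Omega_1\to0$ and $\Omega_{j+1}/\Omega_j\to0$;
- $\Omega_j$ has the sign opposite to the corresponding scalar pivot of $B(A_0)$, which is nonzero by (c).

The coefficients in (4.2) with $l<j$ then tend to zero. Consequently

$$
(F_1,F_2,F_3)\longrightarrow(F_1^0,F_2^0,F_3^0)=B(A)\,(w,\ e^u-1,\ \nu)
\tag{4.4}
$$

locally uniformly, with all derivatives in $(A,w,u,\nu)$.

*Step 2: the equation $E=0$.* For (4.3) with frequency $1$, the components of $E$ are, up to a constant factor,

$$[\rho\mathcal Dw-F_1],\qquad[\mathcal Du-F_2],\qquad[\mathcal D\nu-\Omega F_3].$$

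Apply the invertible operator $(1-\Pi)+\Omega^{-1}\Pi$ to the third component. The resulting map converges in $C^1$ to

$$
\big(-[F_1^0],\ \ \mathcal Du-[F_2^0],\ \ \mathcal D\nu-\Pi[F_3^0]\big).
\tag{4.5}
$$

By (b), the Schur complement of $B_{11}$ in $B$ has the form $\begin{pmatrix}A&B'\\C'&D'\end{pmatrix}$. By (c), $S=D'-C'A^{-1}B'$ is invertible.

Use the first component of (4.5) to eliminate $w$ from the other two. Then subtract from the third component $C'A^{-1}\Pi$ applied to the second. Since $\Pi\mathcal D=0$, we obtain the equivalent map

$$
\big(-[F^0_1],\ \ \mathcal Du-A[e^u-1]-B'\nu,\ \ (\mathcal D-S\Pi)\nu\big).
\tag{4.6}
$$

It vanishes at $A=A_0$, $u=U_0$, $\nu=0$, $w=-B_{11}^{-1}B_{12}[e^{U_0}-1]$.

The derivative of (4.6) at this point is onto. The operator $\mathcal D-S\Pi$ is invertible, so the third component is solved by a variation of $\nu$. The second is then solved by a variation of $(A,u)$, by Lemma 8. This does not disturb the third, since $\nu=0$. The first is solved by a variation of $w$.

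Lemma 7(i) now gives nearby zeros of $E$ for (4.3), at which $dE$ is onto. The linear part of $U=(w,u,\nu)$ is injective there, because that of $U_0$ is.

*Step 3: the spectrum.* At the corresponding equilibrium, the Jacobian of (4.3) is

$$\operatorname{diag}(\rho^{-1}I,I,\Omega)\,(B(A_0)+o(1)).$$

Apply Lemma 7(ii), treating each follower as a separate block. The eigenvalues of the first block are stable by (a), and those of the followers are stable by the choice of signs. The remaining eigenvalues tend to those of $A_0$. Of these, $2k$ equal $\pm i$ exactly, because $E=0$, and the others are stable by Lemma 8.

Fix $\rho$ and the $\delta$'s sufficiently far along the limit. Undoing the linear changes gives a regular centre of (2.3) with frequency $\rho$. □

**Lemma 11.** *For the predators of Lemma 10 there are arbitrarily small $\varepsilon>0$ such that the family $z\mapsto P_{z,\varepsilon}$ has a regular centre of an angle $\alpha$ with $2\pi/\alpha\in\mathbb N$. The corresponding values of $z$ converge to a positive vector as $\varepsilon\to0$.*

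*Proof.* Let $\omega$ be the frequency in Lemma 10, and put $\alpha=\varepsilon T\omega$. Write $U=(y,s)$, and divide the $s$-component of $E$ by $\varepsilon T$. By Lemma 2, the resulting map extends smoothly to $\varepsilon=0$, where it equals

$$
\big([\,y-Q(y)\,],\ \ [\,\omega\mathcal Ds-H_2(y,s,z,0)\,]\big).
$$

This vanishes when $y\equiv y_*$ and $(z,s)$ is the regular centre of Lemma 10. Its derivative there is onto, since $Q'(y_*)\ne1$. So Lemma 7(i) applies.

Now apply Lemma 7(ii) to $dP-I$. One eigenvalue of $dP$ tends to $Q'(y_*)$. The others are $1+\varepsilon T(\beta+o(1))$, where $\beta$ runs through the eigenvalues of the averaged system. Of these, $2k$ equal $e^{\pm i\alpha}$ exactly, and the rest lie inside the unit circle. Choose $\varepsilon$ so that $2\pi/\alpha$ is an integer. □

## 5. Persistence With Prescribed Dynamics

We need two classical results.

**(B1) Centre manifolds [9, 11].** Let a smooth family of local diffeomorphisms $P_c$ have, at $c_0$, a fixed point with $2k$ eigenvalues on the unit circle and all others inside. For every finite $r'$ there are local coordinates $(\xi,\nu)$, with $\xi\in\mathbb R^{2k}$, jointly $C^{r'}$ in the point and in $c$ near $c_0$, with the following property. The $\nu$-component of $P_c$ is $L(c,\xi,\nu)\nu$, where $\|L\|\le\vartheta<1$ in a suitable norm. At $c_0$, the manifold $\{\nu=0\}$ is tangent to the centre subspace.

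**(B2) Normally attracting manifolds [6, 9].** A compact invariant $C^r$ manifold without boundary is *$r$-normally attracting* if its normal directions contract exponentially, at a rate exceeding $r$ times every tangential contraction rate. Such a manifold is asymptotically stable. It persists under $C^r$-small perturbations, moves continuously in $C^r$, and remains the maximal invariant set of a fixed neighbourhood.

**Theorem 12.** *Let the resident satisfy (H1), and hence (H2). Let $V$ be a smooth vector field, with flow $\phi^t$, on a compact manifold $M$ without boundary. Let $r\ge1$ be an integer and let $\eta>0$.*

*Then there are integers $n,N\ge1$, an angle $\alpha$ with $N\alpha\in2\pi\mathbb Z$, and a nonempty open set of parameters $(a_j,\mu_j,\lambda_j)_{0\le j\le n}$, every triple lying within $\eta$ of that of the given resident, for which the following hold.*

*(i) System (2.1) has an $r$-normally attracting invariant $C^r$ manifold $\mathcal M$, diffeomorphic to $M\times\mathbb T^2$, in the open positive orthant. All solutions starting in a neighbourhood of $\mathcal M$ are persistent, with a common positive lower bound.*

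*(ii) The flow on $\mathcal M$ has a global cross-section $\Lambda$, with return map $P$, and there is a $C^r$ diffeomorphism $h:M\times S^1\to\Lambda$ such that*

$$
\operatorname{dist}_{C^r}\big(h^{-1}\circ P^j\circ h,\ \ \phi^{\,j/N}\times R_{j\alpha}\big)<\eta\qquad(0\le j\le N).
\tag{5.1}
$$

*(iii) Statements (i) and (ii) survive all sufficiently $C^r$-small perturbations of (2.1) near $\mathcal M$. In particular, they survive sufficiently weak density dependence in the death rates.*

*Proof. Step 1: a polynomial model.* Embed $M$ in $\mathbb R^{k-1}$ for some $k$. The map $(p,\theta)\mapsto e^{i\theta}(1,p)$ embeds $M\times S^1$ in $\mathbb C^k$. Call its image $\Lambda_0$.

Write points with $\zeta_1\neq0$ as $e^{i\theta}\zeta'$, where $\zeta'\in(0,\infty)\times\mathbb C^{k-1}$. Extend $V$ from $\{1\}\times M$ to a compactly supported field in $\zeta'$ that contracts a tubular neighbourhood strongly onto $\{1\}\times M$, and put $\dot\theta=0$. This gives a smooth field $Z_0$ on $\mathbb C^k$ that commutes with all $R_\theta$. The manifold $\Lambda_0$ is $r$-normally attracting for $Z_0$, and the flow on it is $\phi^t\times\mathrm{id}$.

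Approximate $Z_0$ in $C^{r+1}$, on a large ball, by a polynomial field, and average this field over the rotations. We obtain a polynomial field $Z$, as close to $Z_0$ as we wish, that commutes with all $R_\theta$. In particular $Z(0)=0$. Let $d\ge1$ bound its degree.

*Step 2: realizing the jet.* Apply Lemmas 10 and 11 with these $k$ and $d$. By (2.4), all triples can be kept within $\eta/2$ of the resident's. Fix $\varepsilon$, write $P_z=P_{z,\varepsilon}$, and let $(z_*,U_*)$ be the regular centre, of angle $\alpha$.

Let $N\to\infty$ through multiples of $2\pi/\alpha$. Define $\sigma$ by $\sigma^{d-1/2}=1/N$, and put

$$
T_N(\zeta)=R_\alpha\Big(\zeta+\frac{\sigma}{N}\,Z(\zeta/\sigma)\Big).
$$

The coefficients of $T_N-R_\alpha$ are $O(\sigma^{1/2})$. By Lemma 7(i), there are $(z_N,U_N)\to(z_*,U_*)$ such that

$$
[\,U_N\circ T_N-P_{z_N}\circ U_N\,]=0 .
\tag{5.2}
$$

*Step 3: passing to the centre manifold.* Use (B1) at $z_*$ with $r'=d+r+2$. We claim that $\nu\circ U_N$ vanishes to order $d$ at the origin. Otherwise, let $H$ be its lowest nonzero homogeneous term, of degree at most $d$. Equation (5.2) gives $H\circ dT_N(0)=L_0H$ for a matrix $L_0$ with $\|L_0\|\le\vartheta$. But $dT_N(0)$ tends to an isometry, so taking maxima over the unit sphere gives a contradiction for large $N$.

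The $\xi$-component of $U_N$ is a local diffeomorphism, uniformly in $N$. Use it to parametrize the centre manifold $\{\nu=0\}$. In this chart $P_{z_N}$ equals $T_N$ plus a remainder. The remainder has zero $d$-jet at the origin and is bounded in $C^{r'}$ uniformly in $N$.

Substitute $\sigma\zeta$ for $\zeta$. The map becomes

$$
\zeta\longmapsto R_\alpha\Big(\zeta+\frac1N Z(\zeta)\Big)+O(\sigma^d),
\tag{5.3}
$$

with the error measured in $C^r$ on any fixed ball. Here $\sigma^d=o(1/N)$.

The rotation $R_\alpha$ is an isometry commuting with $Z$. By the convergence of Euler's method, applied also to the variational equations, the $j$-th iterate of (5.3) differs from $R_{j\alpha}\circ\phi_Z^{\,j/N}$ by $o(1)$ in $C^r$ near $\Lambda_0$, uniformly for $0\le j\le N$. Here $\phi_Z^t$ is the flow of $Z$. In particular, the $N$-th iterate tends to $\phi_Z^1$.

*Step 4: the invariant manifold.* Take $Z$ close enough to $Z_0$ in Step 1, and then take $N$ large. By (B2), the $N$-th iterate of (5.3) has an $r$-normally attracting invariant manifold $\Lambda$ that is $C^r$-close to $\Lambda_0$. Parametrizing $\Lambda$ as a graph over $\Lambda_0$ gives $h$.

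Write $P=P_{z_N}$. The set $P(\Lambda)$ is invariant under $P^N$, and it lies near $R_\alpha\Lambda_0=\Lambda_0$. Maximality in (B2) gives $P(\Lambda)\subset\Lambda$, and hence $P(\Lambda)=\Lambda$. Step 3 now yields (5.1).

Transversally to the centre manifold, $P$ contracts by the fixed factor $\vartheta$. Along it, $dP$ is within $O(1/N)$ of an isometry. Therefore $\Lambda$ is $r$-normally attracting in the whole section.

Let $\mathcal M$ be the union of the orbits of (2.1) through $\Lambda$. It is compact and $r$-normally attracting, and by (2.4) it lies in the open orthant. The map $h^{-1}Ph$ is $C^1$-close to $\mathrm{id}\times R_\alpha$, so it is isotopic to the identity. Hence $\mathcal M$ is diffeomorphic to $M\times\mathbb T^2$.

This proves (i) and (ii) for one parameter value. Openness and (iii) follow from (B2), because (5.1) consists of finitely many strict inequalities. □

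**Remark 13.** Suppose that the responses in (2.1) are exactly proportional, as they are in [5]. Then all $a_j$ equal one number $a$, and

$$
\frac{d}{dt}\Big(\frac{\log y_i}{\mu_i}-\frac{\log y_j}{\mu_j}\Big)=\frac{\lambda_j-\lambda_i}{a+x}.
$$

Since solutions are bounded, every predator whose $\lambda_j$ is not minimal dies out. Theorem 12 shows that, with enough predators, an arbitrarily small departure from proportionality allows any prescribed dynamics in the sense of (5.1).

**Remark 14.** The persistence in Theorem 12 is local, and with constant death rates it cannot in general extend to all positive solutions. Suppose that one predator has strictly the least $\lambda_j$ and satisfies (H1). Its equilibrium with the prey repels within their plane and attracts in the $n$ other directions. The stable manifold of this equilibrium therefore contains positive solutions.

The added predators are rare, and the prescribed motion is slow and of small amplitude. We give no estimate of the size of the open parameter set. Also, (5.1) is an approximation and does not assert a conjugacy.

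**Example 5.1.** Fix any $m\ge1$, take $r=1$, and let $\eta$ be small.

(a) Let $M$ be a circle and $V=\sin(m\theta)\,\partial_\theta$. Choose disjoint closed intervals $J_1,\dots,J_m$ around the sinks. By (5.1), $P^N$ maps each $h(J_i\times S^1)$ into its interior, and the intermediate iterates keep these sets apart. So, for an open set of parameters, (2.1) has at least $m$ distinct attractors, and all species persist on each of them.

(b) Let $V$ be the suspension of a hyperbolic automorphism of $\mathbb T^{2m}$ with $m$ expanding directions. The map $\phi^1\times\mathrm{id}$ has a dominated splitting with a uniformly expanding bundle of dimension $m$, and this property is $C^1$-open. So, for an open set of parameters, (2.1) has an attracting manifold of persistent solutions on which every ergodic invariant measure has at least $m$ positive Lyapunov exponents.
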